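# A Short Regret Proof for Safe Linear Bandits in Non-Convex Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit algorithm under an instantaneous hard constraint may play only actions that it can certify as safe. In a non-convex feature space, all such actions can lie far from the optimum. The algorithm NCS-LUCB nevertheless has regret $\tilde{\mathcal O}\big(d(1+\frac{\tau+\iota}{\epsilon\iota\tau})\sqrt T\big)$, where $d$ is the dimension, $T$ the horizon, $\tau$ the safety threshold, and $\epsilon,\iota$ describe the feature space near the origin and near the optimum. We give a short proof of this guarantee, with the same algorithm, constants and failure probability. The six lemmas specific to the original analysis are replaced by one inequality along rays, evaluated at the played action and at the optimal action. The proof covers contextual bandits without change. In dimension one we show that the original statement is false, and we prove it after enlarging the confidence radius by a factor of at most $\sqrt2$.

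## 1 Introduction

In a linear bandit, the mean reward of an action is an unknown linear function of its features. In the safe version, each action also has an unknown linear cost, which must stay below a threshold in every round. The usual strategy is to maximize an optimistic reward estimate over a pessimistic estimate of the safe set. Its analysis shrinks the optimal action toward the origin until it can be certified, and uses star-convexity to ensure that the shrunken point is still an action.

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited below as [S], replaces star-convexity by a local assumption. Its algorithm, NCS-LUCB, adds a bonus that depends only on the direction of an action. The proof of its main result, Theorem 1 of [S], constructs three comparison actions in nested cases. A separate argument by contradiction then controls the length of the played action.

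Can one comparison do all of this? It can, if we record only how far the certified set extends along each ray. We call this quantity the **reach**.

**Our contribution.**

**1.** We prove Theorem 1 of [S] from a single inequality for the reach. Lemma 2 below replaces Lemmas 2–7 of [S] and their twenty-four numbered displays. No result of [S] is used. The two standard least-squares estimates on which both proofs rely are proved in Appendix A.

**2.** The proof applies unchanged to the contextual result, Theorem 3 of [S].

**3.** The original statement is obtained exactly for every $d\ge2$. For $d=1$ we give a counterexample and prove the corrected statement.

**Related works.** Combining optimism with an elliptical potential bound is the classical method of Dani et al. (2008) and Abbasi-Yadkori et al. (2011), and we keep it. Amani et al. (2019) studied linear bandits with stage-wise safety constraints. Shrinking the optimum into the pessimistic set appears in Moradipari et al. (2021), Amani et al. (2021) and Pacchiano et al. (2025). Hutchinson et al. (2024) treat the star-convex problem as a choice of direction followed by maximal safe scaling, and the reach is our adaptation of that viewpoint. Roknilamouki et al. (2025) handle non-convex linear MDPs, with a different local assumption and a two-phase algorithm. The closest work is [S], which contains the only earlier proof of this theorem that we know. The bonus, its calibration, and the observation that played actions have norm at least $\epsilon$ all come from there. What we add is the shorter derivation.

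## 2 Problem Formulation

The model and the algorithm see an action only through its feature vector, so we identify the two. Let $\mathcal F\subset\mathbb R^d$ be the set of features. In round $t\in[T]=\{1,\dots,T\}$, the learner picks $x_t\in\mathcal F$ and observes
$$r_t=r(x_t)+\eta_t,\qquad c_t=c(x_t)+\zeta_t .$$
Given the past and $x_t$, each noise variable is centered and $\sigma$-sub-Gaussian. We take $\sigma>0$; Appendix A also covers $\sigma=0$.

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$.

**Instantaneous hard constraint.** An action $x$ is safe if $c(x)\le\tau$, where $\tau>0$ is known.

**Performance metric.** With $x^*$ a safe action of largest reward, $\mathrm{Regret}(T)=\sum_{t=1}^T\big(r(x^*)-r(x_t)\big)$.

**Assumption 1 (Linearity).** *We have $r(x)=\langle x,\theta^*\rangle$ and $c(x)=\langle x,\gamma^*\rangle$, with $\|\theta^*\|,\|\gamma^*\|\le\sqrt d$. Every $x\in\mathcal F$ satisfies $r(x),c(x)\in[0,1]$ and $\|x\|\le L$, where $L\in(0,1]$.*

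**Assumption 2 (Initial safe action).** *$0\in\mathcal F$.*

## 3 Non-Convex Feature Spaces

The geometric hypothesis of [S] asks for a short action in every available direction, and for some room at the optimum.

**Assumption 3 (Local Point Assumption).** *There are $\epsilon,\iota>0$ with the following properties. Every nonzero $x\in\mathcal F$ has a positive multiple in $\mathcal F$ whose norm lies in $[\epsilon,\tau/\sqrt d]$. In addition, at least one of the following holds:*

1. *$c(x^*)\le\tau-\iota$;*
2. *$\alpha x^*\in\mathcal F$ for all $\alpha\in[\frac{\tau}{\tau+\iota},1]$.*

The further upper bounds on $\epsilon$ and $\iota$ imposed in [S] will not be needed.

## 4 Our Approach

We first restate NCS-LUCB with the choices made in Theorem 1 of [S]: $\lambda=1$, $\beta_1=\beta_2=\beta$ and $\nu=(\tau+\iota)/\iota$.

---

**Algorithm 1** NCS-LUCB [S]. In each round $t$:

1. Compute the least-squares estimates
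$$\Lambda_t=I+\sum_{s<t}x_sx_s^\top,\qquad \theta_t=\Lambda_t^{-1}\sum_{s<t}r_sx_s,\qquad \gamma_t=\Lambda_t^{-1}\sum_{s<t}c_sx_s .$$
2. Form the width and the upper estimates of reward and cost,
$$w_t(x)=\beta\|x\|_{\Lambda_t^{-1}},\qquad U_t(x)=\langle x,\theta_t\rangle+w_t(x),\qquad C_t(x)=\langle x,\gamma_t\rangle+w_t(x).$$
3. Form the directional width and the bonus,
$$u_t(x)=\frac{2L\,w_t(x)}{\|x\|},\qquad g_t(x)=\nu\,\frac{u_t(x)}{\tau+u_t(x)} .$$
4. Play a maximizer $x_t$ of $U_t+g_t$ over the certified set
$$\mathcal F_t=\{x\in\mathcal F:\ C_t(x)\le\tau\ \text{ or }\ \|x\|\le\tau/\sqrt d\}.$$

---

The normalization of the zero vector is unspecified in [S]; we set $u_t(0)=g_t(0)=0$. As in [S], the maximum is assumed to be attained. Ties may be broken in any way.

**The reach.** For nonzero $x\in\mathcal F$, define
$$\rho_t(x)=\sup\{\alpha>0:\ \alpha x\in\mathcal F_t\}.$$
Along a ray from the origin, $U_t$ scales linearly and $g_t$ is constant. The objective in step 4 therefore attains or approaches $\rho_t(x)U_t(x)+g_t(x)$ on the ray through $x$. This holds however many gaps the ray has, and whether or not $x$ itself is certified.

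## 5 Analysis

### 5.1 Main Results

Fix $\delta\in(0,\frac12)$ and put
$$D=d\log\Big(1+\frac{TL^2}{d}\Big),\qquad \beta_0=\sigma\sqrt{D+2\log(1/\delta)}+\sqrt d .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and run Algorithm 1 with any $\beta\ge\beta_0$. With probability at least $1-2\delta$, every action in $\mathcal F_1,\dots,\mathcal F_T$ is safe, and*
$$\mathrm{Regret}(T)\le\Big(2\beta+\frac{2\beta L(\tau+\iota)}{\epsilon\iota\tau}\Big)\sqrt{2Td\log\Big(\frac{d+TL^2}{d}\Big)}. \tag{1}$$

**Comparison with Theorem 1 in [S].** That theorem asserts safety and (1) for the radius
$$\beta_S=\sigma\sqrt{d\log(1+TL^2)+d\log(1/\delta)}+\sqrt d .$$
For $d\ge2$ we have $\beta_S\ge\beta_0$ term by term, so it is a special case of Theorem 1. For $d=1$ we may use $\beta_0\le\sqrt2\,\beta_S$. Some change is unavoidable there, as Appendix B shows:

**Proposition 1.** *For $d=1$ and $\beta=\beta_S$, the safety claim and the bound (1) can each fail with probability greater than $2\delta$.*

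### 5.2 Proof of Theorem 1

**Step 1.** We start from two standard facts (Abbasi-Yadkori et al., 2011). They hold for any rule of choosing actions and involve neither the threshold nor the shape of $\mathcal F$. Appendix A gives their proofs.

**Lemma 1.** *(a) Always, $\sum_{t=1}^T\|x_t\|_{\Lambda_t^{-1}}^2\le2D$.*

*(b) There is an event $\mathcal E$ of probability at least $1-2\delta$ on which $\|\theta_t-\theta^*\|_{\Lambda_t}<\beta_0$ and $\|\gamma_t-\gamma^*\|_{\Lambda_t}<\beta_0$ for all $t\in[T]$.*

On $\mathcal E$, Cauchy–Schwarz and $\|x\|\le L$ give, at every nonzero point of $\mathcal F$,
$$0\le r<U_t\le r+2w_t,\qquad c\le C_t\le c+2w_t\le c+u_t . \tag{2}$$
At the origin all these functions vanish. Safety follows: each $x\in\mathcal F_t$ has $c(x)\le C_t(x)\le\tau$ or $c(x)\le\sqrt d\,\|x\|\le\tau$.

**Step 2.** All of the non-convex geometry is in the next lemma.

**Lemma 2.** *On $\mathcal E$, for every $t\in[T]$,*
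$$r(x^*)-r(x_t)\le\Big(2+\frac{2L\nu}{\epsilon\tau}\Big)w_t(x_t).$$

**Proof.** We drop the index $t$ from functions. We may assume $x^*\ne0$, since otherwise the left side is at most $0$. For nonzero $x\in\mathcal F$, the short multiple in Assumption 3 belongs to $\mathcal F_t$, so $\rho(x)\ge\epsilon/\|x\|$. Comparing $x_t$ with the certified multiples of $x$ gives the ray inequality
$$\rho(x)U(x)+g(x)\ \le\ U(x_t)+g(x_t). \tag{3}$$

*Take $x=x_t$.* If $x_t\neq0$, then $U(x_t)>0$, so (3) reads $\rho(x_t)\le1$. Hence $\|x_t\|\ge\epsilon$, and
$$g(x_t)\le\frac\nu\tau\,u(x_t)\le\frac{2L\nu}{\epsilon\tau}\,w(x_t). \tag{4}$$
For $x_t=0$, (4) is trivial.

*Take $x=x^*$.* We claim that
$$\rho(x^*)+g(x^*)\ge1. \tag{5}$$
We may suppose $g(x^*)<1$, which by the choice of $\nu$ means $u(x^*)<\iota$. Let $\alpha=\tau/\max\{\tau,C(x^*)\}$, so that $C(\alpha x^*)\le\tau$. By (2), $C(x^*)\le c(x^*)+u(x^*)\le\tau+u(x^*)$, whence
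$$1\ge\alpha\ge\frac{\tau}{\tau+u(x^*)}\ge\frac{\tau}{\tau+\iota}.$$
The point $\alpha x^*$ is in $\mathcal F$: condition 1 of Assumption 3 forces $C(x^*)<\tau$ and so $\alpha=1$, while condition 2 applies directly. Thus $\rho(x^*)\ge\alpha\ge1-g(x^*)/\nu$, and (5) follows because $\nu\ge1$.

Now use (5), then (2) with $r(x^*)\le1$, then (3), and finally (2) with (4):
$$
\begin{aligned}
r(x^*)&\le\big(\rho(x^*)+g(x^*)\big)r(x^*)\le\rho(x^*)U(x^*)+g(x^*)\\
&\le U(x_t)+g(x_t)\le r(x_t)+\Big(2+\frac{2L\nu}{\epsilon\tau}\Big)w(x_t).\qquad\square
\end{aligned}
$$

**Step 3.** By Cauchy–Schwarz and Lemma 1(a), $\sum_{t\le T}w_t(x_t)\le\beta\sqrt{2TD}$. Summing Lemma 2 over $t$ and substituting $\nu=(\tau+\iota)/\iota$ gives (1). $\blacksquare$

**Remark 1 (What has been removed).** The optimism proof in [S] separates large from small directional width, and then interior from boundary optima. Its large-width case balances an $\epsilon$-fraction of the optimal reward against the bonus. Here optimism reduces to (5), which mentions neither rewards nor $\epsilon$, is immediate for large width, and needs one test point otherwise. The lower bound on $\|x_t\|$ is the case $x=x_t$ of the same inequality (3), and no separate sum of bonuses is needed. The argument also covers two situations that [S] passes over: ties in its Lemma 7, and the range $\tau-\iota<c(x^*)<\tau$ in its Lemma 6.

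**Remark 2 (Contextual bandits).** Lemma 1 does not require a fixed action set, and Lemma 2 concerns a single round. So $\mathcal F$ and $x^*$ may depend on a context revealed before each round, provided Assumptions 1–3 hold for every context with the same parameters. This proves Theorem 3 of [S], with the same correction for $d=1$. The bound stated there has an additional factor $1/\iota\ge1$ in its second term, so it follows from (1).

## 6 Conclusion

Beyond the estimates used for unconstrained linear bandits, the analysis of NCS-LUCB needs only the ray inequality (3). At the played action it bounds the bonus by a multiple of the ordinary confidence width. At the optimal action it gives optimism, because the reach and the bonus add up to at least one. We have not addressed whether the dependence on $\epsilon$ and $\iota$ is optimal, or the separate lower bound of [S].

## References

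[S] *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces.* Manuscript.

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019. arXiv:1908.05814.

S. Amani, C. Thrampoulidis and L. F. Yang. Safe reinforcement learning with linear function approximation. *ICML*, 2021. arXiv:2106.06239.

V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

S. Hutchinson, B. Turan and M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024. arXiv:2308.15006.

A. Moradipari, S. Amani, M. Alizadeh and C. Thrampoulidis. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 2021. arXiv:1911.02156.

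A. Pacchiano, M. Ghavamzadeh and P. Bartlett. Contextual bandits with stage-wise constraints. *JMLR* 26, 2025. arXiv:2401.08016.

A. Roknilamouki, A. Ghosh, M. Shi, F. Nourzad, E. Ekici and N. B. Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. *ICML*, 2025. arXiv:2502.18655.

## A Proof of Lemma 1

Both arguments follow Abbasi-Yadkori et al. (2011). By the AM–GM inequality, $\log\det\Lambda_t\le d\log(\operatorname{tr}\Lambda_t/d)\le D$ for all $t\le T+1$.

**(a)** Put $z_t=\|x_t\|^2_{\Lambda_t^{-1}}\in[0,1]$. Since $\det\Lambda_{t+1}=(1+z_t)\det\Lambda_t$ and $z_t\le2\log(1+z_t)$, we get $\sum_{t\le T}z_t\le2\log\det\Lambda_{T+1}\le2D$.

**(b)** Put $S_t=\sigma^{-1}\sum_{s<t}\eta_sx_s$. For each $v\in\mathbb R^d$, sub-Gaussianity makes
$$\exp\Big(\langle v,S_t\rangle-\tfrac12\sum_{s<t}\langle v,x_s\rangle^2\Big)$$
a nonnegative supermartingale starting at $1$. The same is true of its average over $v\sim N(0,I)$, which equals $(\det\Lambda_t)^{-1/2}\exp\big(\frac12\|S_t\|^2_{\Lambda_t^{-1}}\big)$. By Ville's inequality, such a process ever reaches $1/\delta$ with probability at most $\delta$. Outside that event, $\|S_t\|^2_{\Lambda_t^{-1}}<D+2\log(1/\delta)$ for all $t\le T$. Since $\theta_t-\theta^*=\Lambda_t^{-1}(\sigma S_t-\theta^*)$ and $\Lambda_t\succeq I$,
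$$\|\theta_t-\theta^*\|_{\Lambda_t}\le\sigma\|S_t\|_{\Lambda_t^{-1}}+\|\theta^*\|<\beta_0 .$$
The same argument applies to $\gamma_t$, and a union bound finishes the proof. $\square$

**The case $\sigma=0$.** Here (b) holds deterministically with weak inequalities. Its strictness was used only to get $U_t(x)>0$ for nonzero $x\in\mathcal F$, and this remains true. Indeed,
$$U_t(x)=r(x)+\big(\beta\|x\|_{\Lambda_t^{-1}}-x^\top\Lambda_t^{-1}\theta^*\big)$$
is a sum of two nonnegative terms. If the second vanishes, equality in Cauchy–Schwarz makes $\theta^*$ a positive multiple of $x$, and then the first is positive.

## B Proof of Proposition 1

Take
$$\mathcal F=\{0,\tfrac12,1\},\qquad \theta^*=\gamma^*=L=\sigma=1,\qquad \tau=\tfrac34,\qquad \epsilon=\iota=\tfrac14 .$$
All hypotheses of [S] hold, with $x^*=\frac12$ and $\nu=4$, and the action $1$ is unsafe. Break ties by a fixed order. Let $\delta\to0$ and $T=\lceil\log^2(1/\delta)\rceil$, so that $\beta=\beta_S$ satisfies $\beta^2\sim\log(1/\delta)$.

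Let one noise sequence be i.i.d. $N(0,1)$ and the other identically zero. Let $W\sim N(0,3)$ be half the sum of the first twelve Gaussian variables. The event $B=\{W<-2\beta-35\}$ has probability
$$\exp\big(-(\tfrac23+o(1))\beta^2\big)=\delta^{2/3+o(1)},$$
which exceeds $2\delta$ for small $\delta$. If the first twelve actions all equal $\frac12$, then $\Lambda_{13}=4$. On $B$, the upper estimate at $x=1$ formed from the noisy observations is then
$$\frac{3+W}{4}+\frac\beta2<-8. \tag{6}$$

**Noisy costs.** Here $\theta_t\ge0$, so $\frac12$ is always preferred to $0$. On $B$, either the action $1$ is certified during the first twelve rounds, or (6) certifies it in round $13$. Safety fails.

**Noisy rewards.** Here $C_t(1)=1-\Lambda_t^{-1}+\beta\Lambda_t^{-1/2}\ge1$, so the action $1$ is never certified. On $B$, either $0$ is played during the first twelve rounds, or (6) gives $U_{13}(\frac12)+g_{13}(\frac12)<-4+\nu=0$ and $0$ is played in round $13$. Playing $0$ changes neither $\Lambda_t$ nor the estimates, so it is played from then on. The regret is at least $(T-12)/2$, whereas the right side of (1) is $O(T^{3/4}\sqrt{\log T})$. $\square$
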